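# On the Distortion Redundancy of Vector Quantizers Trained on Mixing Sources: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a $k$-dimensional, $N$-level vector quantizer be fitted to $n$ samples of a bounded stationary source. How likely is its mean squared error to exceed the best possible by more than $\epsilon$? For exponentially $\beta$-mixing sources, Zeevi answered this question with a tail bound based on Vapnik–Chervonenkis (VC) theory and approximation by independent blocks. We give a short, self-contained proof of his bound, with explicit constants and without its sample size condition. The proof rounds the codebook to a grid and applies Markov's inequality twice to the original dependent sequence. The same argument removes the restriction on the code rate in his almost sure convergence result, and gives consistency however slowly the source mixes. It also recovers his rate $O(\sqrt{\log n/n})$ for vector valued sources.

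## 1 Introduction

A vector quantizer is usually designed by minimizing the distortion on a training sequence, and is then judged by its distortion on the source. The amount by which it falls short of the best quantizer of the same dimension and rate is its *distortion redundancy*. We are concerned with the tail of this random variable when the training data are dependent.

For independent data, Pollard [7] established consistency, Linder, Lugosi and Zeger [6] derived exponential bounds from the VC inequality, and Bartlett, Linder and Lugosi [4] found the minimax order $n^{-1/2}$. Zeevi [10, Theorem 1] extended the exponential bound to $\beta$-mixing sources. His paper omits the proofs but names their two ingredients: the VC analysis of [6], and the results of Yu [9], which compare a mixing sequence with a sequence of independent blocks.

We know of no later proof of this particular theorem. The standard way to shorten it would be to cover the codebooks by a finite set, as in [4], and use Hoeffding's inequality in place of VC theory. That route still has two probabilistic stages. One proves a deviation inequality for independent data, and then transfers it to the source by Yu's lemma or by iterating Berbee's coupling [5] (see Barrera and Gobet [3]).

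Here a single Chernoff computation replaces both stages. From each term in the exponent we subtract a multiple of the total variation distance between the law of a training vector given the distant past and its marginal law. This random correction is the same for every codebook, so it stays outside the union bound. Its mean is at most the mixing coefficient, by the definition of that coefficient. No independent sequence is introduced, and no result on concentration, empirical processes or mixing is quoted.

Several of the ideas have precedents. Discretizing the codebook is standard [4]. Conditioning on a delayed past and splitting time into residue classes is the martingale method of Agarwal and Duchi [2] for online learning from mixing data, which is the closest earlier argument. Abélès, Clerico and Neu [1] use the same device under an almost sure bound on the conditional bias. Wang and Ramdas [8] correct an exponential supermartingale by a fixed total variation radius, for robust mean estimation. Our contribution is to combine these ideas, with a random radius, into a direct proof of Zeevi's bound.

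Section 2 fixes the notation, Section 3 contains the results and their complete proofs, and Section 4 concludes.

## 2 Definitions and Notation

A *codebook* is an $N$-tuple $C=(\mathbf y_1,\dots,\mathbf y_N)$ of points of $\mathbb R^k$, with repetitions allowed. Its quantizer maps each vector to a nearest codeword and has rate $(\log N)/k$. We write $\log$ for the binary logarithm, $\ln$ for the natural one, and $\mu\phi$ for $\int\phi\,d\mu$. If $\mu,\nu$ are probability measures and $\phi$ takes values in an interval of length $L$, then integrating over the level sets of $\phi$ gives

$$|\nu\phi-\mu\phi|\le L\,\sup_A|\nu(A)-\mu(A)|. \tag{1}$$

**Definition 1** *The mixing coefficients of a stationary sequence $U=\{U_i\}_{i\ge1}$ of random vectors are*

$$\beta_U(\ell)=\sup_{j\ge1}\ \mathbb E\sup_{A\in\sigma(U_{j+\ell},U_{j+\ell+1},\dots)}\big|P(A\mid U_1,\dots,U_j)-P(A)\big| .$$

*The sequence is $\beta$-mixing if $\beta_U(\ell)\to0$.*

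Conditional probabilities are taken in regular versions. Suprema over events are then measurable, since they can be restricted to a countable generating algebra.

Let $Z=\{Z_i\}_{i\ge1}$ be a real stationary source with $|Z_1|\le B$ almost surely. It belongs to the class $\mathcal P(B,\tilde\beta,b)$, where $b>0$, if $\beta_Z(\ell)\le\tilde\beta e^{-b\ell}$ for all $\ell\ge1$. The blocks $\mathbf X_i=(Z_{(i-1)k+1},\dots,Z_{ik})$ have a common law $\mu$ on the cube $K=[-B,B]^k$, and by Definition 1,

$$\beta_{\mathbf X}(q)\le\beta_Z\big((q-1)k+1\big). \tag{2}$$

As in [10], the design uses the first $m=2\lfloor n/(2k)\rfloor$ blocks. We take $n\ge2k$, so that the training set is nonempty. Then $m\ge2$ and $n/(2k)\le m\le n/k$. The *average* and *empirical distortions* are

$$\Delta(C)=\int\min_j\|\mathbf x-\mathbf y_j\|^2\,d\mu(\mathbf x),\qquad \Delta_n(C)=\frac1m\sum_{i=1}^m\min_j\|\mathbf X_i-\mathbf y_j\|^2 .$$

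Let $C^*$ minimize $\Delta$, and let $C_n^*$ be any measurably chosen minimizer of $\Delta_n$. The *distortion redundancy* is

$$\mathcal E_n=\frac1k\big(\Delta(C_n^*)-\Delta(C^*)\big).$$

**Remark 1** We may assume that all codewords lie in $K$, and hence that $\mathcal E_n\le4B^2$. Indeed, projecting an outside point onto $K$ moves it strictly closer to every point of $K$. Both minima are therefore attained on the compact set $K^N$. For the same reason, a codeword of $C_n^*$ outside $K$ is nearest to no training vector. Replacing it by a copy of one of the codewords inside $K$ preserves $\Delta_n$ and cannot decrease $\mathcal E_n$.

## 3 Main Results

We begin with the tail bound.

**Theorem 1** *For every stationary source bounded by $B$, every $n\ge2k$ and every $\epsilon>0$,*

$$P\{\mathcal E_n>\epsilon\}\le15\,m^{Nk}e^{-m\epsilon^2/(128B^4)}+m\,\beta_Z(k+1). \tag{3}$$

*In particular, for a source in $\mathcal P(B,\tilde\beta,b)$ and with $c=256B^4$,*

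$$P\{\mathcal E_n>\epsilon\}\le8\,(n/k)^{N(k+1)}e^{-n\epsilon^2/(ck)}+\tilde\beta\,(n/k)\,e^{-bk}. \tag{4}$$

Inequality (4) is Theorem 1 of [10], where it is stated under the further condition $n\ge\max\{c_1/\epsilon^2,k/\epsilon\}$. The constant $c$ is called absolute there, which must be understood with $B$ fixed. Multiplying the source by $\lambda$ multiplies $\mathcal E_n$ by $\lambda^2$, so $c$ has to scale as $B^4$.

The proof uses the following form of Chernoff's bound. For Theorem 1 only the case $q=2$, $u=1$ is needed.

**Lemma 1** *Let $U$ be a stationary sequence of random vectors, and let $\mathcal H$ be a finite set of measurable functions satisfying $h\le1$ and $\mathbb Ee^{h(U_1)}\le1$. For all integers $m,q\ge1$, all real $a$ and all $u>0$,*

$$P\Big\{\max_{h\in\mathcal H}\sum_{i=1}^m h(U_i)>qa+3u\Big\}\le q|\mathcal H|e^{-a}+\frac{m\beta_U(q)}{u}.$$

**Proof.** Let $\mathcal F_i=\sigma(U_1,\dots,U_i)$, trivial for $i\le0$, and put

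$$T_i=\sup_A\big|P(U_i\in A\mid\mathcal F_{i-q})-P(U_i\in A)\big| .$$

This variable is $\mathcal F_{i-q}$-measurable, and $\mathbb ET_i\le\beta_U(q)$ by Definition 1. Since $0\le e^h\le3$, inequality (1) gives

$$\mathbb E\big[e^{h(U_i)}\mid\mathcal F_{i-q}\big]\le1+3T_i\le e^{3T_i}.$$

Let $I$ be one of the $q$ residue classes modulo $q$ in $\{1,\dots,m\}$. Conditioning successively, from the largest index of $I$ downwards, we obtain

$$\mathbb E\prod_{i\in I}e^{h(U_i)-3T_i}\le1 .$$

Markov's inequality now gives

$$P\Big\{\sum_{i\in I}\big(h(U_i)-3T_i\big)>a\Big\}\le e^{-a},\qquad P\Big\{\sum_{i=1}^mT_i>u\Big\}\le\frac{m\beta_U(q)}u .$$

There are $q|\mathcal H|$ events of the first kind and one of the second. If none occurs, summing over the classes shows that $\sum_{i=1}^m h(U_i)\le qa+3u$ for every $h$. ∎

**Proof of Theorem 1.** For $C\in K^N$ and $\mathbf x\in K$, put

$$f_C(\mathbf x)=\frac{\min_j\|\mathbf x-\mathbf y_j\|^2}{4kB^2}\in[0,1].$$

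Cut $[-B,B]$ into $m$ equal intervals, and round each coordinate of each codeword to the midpoint of its interval. A coordinate moves by at most $B/m$, and $(x-y)^2$ is $4B$-Lipschitz in $y$ for $x,y\in[-B,B]$. Hence rounding changes $f_C$ by at most $1/m$ at every point.

Let $\mathcal G$ be the set of functions $g=f_C-f_{C^*}$ with $C$ a rounded codebook, so that $|\mathcal G|\le m^{Nk}$ and $|g|\le1$. The function $g$ obtained by rounding $C_n^*$ satisfies $\mu g\ge\mathcal E_n/(4B^2)-1/m$. It also satisfies $\sum_{i=1}^m g(\mathbf X_i)\le1$, because $\Delta_n(C_n^*)\le\Delta_n(C^*)$. Writing $\bar g=\mu g-g$, we conclude that

$$\max_{g\in\mathcal G}\sum_{i=1}^m\bar g(\mathbf X_i)\ge\frac{m\,\mathcal E_n}{4B^2}-2. \tag{5}$$

Put $s=\epsilon/(8B^2)$. We may assume $s\le1/2$, since $\mathcal E_n\le4B^2$. As $e^x\le1+x+x^2$ on $[-1,1]$,

$$\mathbb Ee^W\le e^{\mathbb EW^2}\qquad\text{whenever }\mathbb EW=0\text{ and }|W|\le1. \tag{6}$$

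This applies to $W=s\bar g(\mathbf X_1)$, whose variance is at most $s^2$. Thus the functions $h=s\bar g-s^2$, $g\in\mathcal G$, satisfy the hypotheses of Lemma 1. If $\mathcal E_n>\epsilon$, then by (5) one of them has

$$\sum_{i=1}^m h(\mathbf X_i)>s(2ms-2)-ms^2\ge ms^2-1 .$$

Lemma 1 with $qa+3u=ms^2-1$, together with (2), therefore gives

$$P\{\mathcal E_n>8B^2s\}\le q\,m^{Nk}e^{-(ms^2-1-3u)/q}+\frac mu\,\beta_Z\big((q-1)k+1\big) \tag{7}$$

for all $s,u>0$ and all integers $q\ge1$. Taking $q=2$ and $u=1$ proves (3), as $2e^2<15$. Finally, (4) follows from $15\le8m^N$ and $n/(2k)\le m\le n/k$. ∎

The main theorem is now proved. Other choices of $q$ and $u$ in (7) give further information when the dimension grows with the training sequence. Fix $R>0$ and $\delta\in(0,1)$, and for large $n$ take

$$k=k_n=\Big\lfloor\frac{1-\delta}R\log n\Big\rfloor,\qquad N=\lfloor2^{k_nR}\rfloor\le n^{1-\delta}. \tag{8}$$

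**Corollary 1** *Under (8), for every source in $\mathcal P(B,\tilde\beta,b)$ and every rate $R>0$,*

$$\mathcal E_n=O\big(n^{-\delta/2}(\log n)^{3/2}\big)\quad\text{almost surely.}$$

**Proof.** Fix an integer $q$ such that $b(q-1)k_n\ge3\ln n$ for all large $n$. In (7) take $u=1$ and $ms^2=4+q(Nk_n+2)\ln n$. The right side is then at most $(q+\tilde\beta)n^{-2}$, and $s^2=O(n^{-\delta}\log^3n)$. Apply the Borel–Cantelli lemma. ∎

Corollary 1 of [10] gives $O(n^{-\tau})$ for each $\tau<\delta/2$, but only for rates below a threshold proportional to $b$. Zeevi attributed this restriction to his method and left it for further study. The corollary above confirms that it can be dropped.

Increasing $u$ instead of $q$ removes the factor $m$ from the mixing term.

**Corollary 2** *For every stationary source bounded by $B$, every $n\ge2k$ and every $\epsilon>0$,*

$$P\{\mathcal E_n>\epsilon\}\le4\,m^{Nk}e^{-m\epsilon^2/(256B^4)}+\frac{384B^4}{\epsilon^2}\,\beta_Z(k+1).$$

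*If the source is $\beta$-mixing, then under (8) we have $\mathcal E_n\to0$ in probability and in mean.*

**Proof.** In (7) take $s=\epsilon/(8B^2)$, $q=2$ and $u=ms^2/6$, and note that $2\sqrt e<4$. Under (8), $Nk\ln m=o(m)$ and $k\to\infty$, so both terms tend to zero. Convergence in mean follows because $0\le\mathcal E_n\le4B^2$. ∎

The difficulty with polynomial mixing rates noted in [10] is thus a limitation of the bound (4), and does not affect the consistency of the quantizer.

We turn last to vector valued sources, and recover Theorem 2 of [10]. Here $k$ and $N$ are fixed, and the design uses $m=n$ training vectors.

**Theorem 2** *Let $\{\mathbf X_i\}$ be a stationary sequence in $\mathbb R^k$ with $\|\mathbf X_1\|\le\sqrt kB$ almost surely and $\beta_{\mathbf X}(\ell)\le\tilde\beta e^{-b\ell}$ for all $\ell\ge1$. Then*

$$\mathcal E_n=O\Big(\sqrt{\frac{\log n}{n}}\Big)\quad\text{almost surely.}$$

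**Proof.** The vectors lie in $[-\sqrt kB,\sqrt kB]^k$, so (5) holds with $m=n$ and with $\sqrt kB$ in place of $B$. It suffices to show that its left side is almost surely $O(\sqrt{n\ln n})$.

For $g\in\mathcal G$ and $j\ge1$, conditioning on $\mathbf X_1$ and using (1) gives $|\mathbb E\,\bar g(\mathbf X_1)\bar g(\mathbf X_{1+j})|\le4\beta_{\mathbf X}(j)$. Hence, for every $\ell$,

$$\mathbb E\Big(\sum_{i=1}^\ell\bar g(\mathbf X_i)\Big)^2\le V\ell,\qquad V=1+8\sum_{j\ge1}\beta_{\mathbf X}(j)<\infty .$$

Let $\ell=\lceil3b^{-1}\ln n\rceil$ and $s=\sqrt{(\ln n)/n}$, with $n$ so large that $\ell\le n$ and $2s\ell\le1$. Group the vectors into consecutive $\ell$-tuples $U_1,U_2,\dots$. As in (2), $\beta_U(2)\le\beta_{\mathbf X}(\ell+1)\le\tilde\beta n^{-3}$. By (6), the functions

$$h(\mathbf x_1,\dots,\mathbf x_\ell)=s\sum_{i=1}^\ell\bar g(\mathbf x_i)-s^2V\ell,\qquad g\in\mathcal G,$$

satisfy the hypotheses of Lemma 1. Apply it to the first $\lfloor n/\ell\rfloor$ tuples, with $q=2$, $u=1$ and $a=(Nk+2)\ln n$. Fewer than $\ell$ vectors are left over, and $|\bar g|\le2$. So, except with probability at most $(2+\tilde\beta)n^{-2}$,

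$$\max_{g\in\mathcal G}\sum_{i=1}^n\bar g(\mathbf X_i)\le sVn+\frac{2a+3}s+2\ell=O\big(\sqrt{n\ln n}\big).$$

The Borel–Cantelli lemma completes the proof. ∎

## 4 Conclusions

Each term of Zeevi's bound has an elementary origin. The first is a union bound over codebooks on a grid. The second is Markov's inequality for $\sum_iT_i$, the accumulated distance between the conditional and marginal laws of the training vectors. The lag and the threshold in this second step are free parameters. Varying the lag removes the rate constraint, and varying the threshold shows that consistency needs no assumption on the speed of mixing.

Two other questions raised in [10] are not addressed here. One is the extension to unbounded sources, since boundedness enters both the rounding and Lemma 1. The other is the speed at which the optimal distortion $\Delta(C^*)/k$ of a mixing source approaches the distortion–rate function.
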